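# Matching Smoothness Bounds for Dual Reconstruction Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit regularizer is understood once the penalty it imposes has been identified. Dual Reconstruction Smoothing (DReS) compares a model, evaluated along a spline through a batch, with its reconstruction from $N$ coded samples. The existing analysis assumes five derivatives and places the squared discrepancy between $N^{-8}$ and $N^{-4}$ multiples of two different seminorms. We close this gap. For batches with a Gaussian component, we bound the expected discrepancy above and below by the same smoothness functional. The result holds at each finite $N$ and requires no differentiability or continuity of the model. The ratio of the two bounds is explicit and is attained up to constants. We also prove a dimension-free lower bound on the smoothness of the model itself, in all input directions. For compactly supported models with Gaussian inputs, we identify the discrepancy with an explicit spectral penalty. Finally, we determine its exact order on a single batch for piecewise smooth models, including ReLU networks.

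## 1 Introduction

Many training methods favor smooth models without computing any derivative penalty. To know what such a method does, one needs a measure of smoothness that is small exactly when the method's consistency error is small.

DReS, introduced by Moradi, Jahani-Nezhad, Akbarinodehi and Maddah-Ali [1], is one such method. It passes a natural cubic spline $u$ through a batch of $B$ inputs and evaluates the model $f$ at $N$ points of this curve. It then fits a second spline $\widetilde f$ to the outputs. Theorem 1 of [1] bounds the discrepancy between $g=f\circ u$ and $\widetilde f$, assuming a piecewise bound on $g^{(5)}$. For quasi-uniform decoding points and sufficiently large $N$, their Corollary 1 reads

$$
\frac{C}{N^8}\|g^{(4)}\|_{L^2}^2\;\le\;\|g-\widetilde f\|_{L^2}^2\;\le\;\frac{C'}{N^4}\|g''\|_{L^2}^2. \tag{1}
$$

The two sides differ in both rate and seminorm. The hypothesis excludes ReLU networks. Moreover, derivatives along one curve do not control the model in other directions.

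There is an obstruction to closing the gap for general models. The discrepancy vanishes whenever $g$ is a natural spline with the decoder's knots, however strongly it oscillates. We show that randomness in the batch removes this obstruction. Moving the batch slides the features of the model along the curve, while the decoder's knots stay fixed. A rough model therefore cannot remain aligned with the knots.

**Contributions.**

- **Matching bounds without smoothness assumptions.** One $K$-functional bounds the expected discrepancy from both sides, for every Borel model of polynomial growth (Theorem 1). The result covers uniform and Chebyshev designs. For standard Gaussian inputs in $\mathbb R^d$, the constants are independent of the dimension once $N\gtrsim B\sqrt d$.
- **Smoothness of the model itself.** The expected discrepancy controls first-, second- and fourth-order Gaussian Sobolev functionals of $f$, with dimension-free constants (Theorem 2). For compactly supported models this gives a two-sided spectral formula (Corollary 1).
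- **Exact rates on a single batch.** For piecewise smooth $g$, we replace (1) by matching deterministic bounds (Theorem 3 and Corollary 2).

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $\Omega=(-1,1)$. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, $\|\cdot\|_U$ the norm of $L^2(U)$, and $\mathcal H^r$ the $L^2$ Sobolev space of order $r$. The jump of $v$ at $\tau$ is $[v]_\tau=v(\tau+)-v(\tau-)$. Derivatives of piecewise smooth functions are taken piecewise. Unless stated otherwise, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the parameter $\kappa$ defined below.

### 2.1 Learning Setup

The target block is a Borel function $f:\mathbb R^d\to\mathbb R^{d'}$ of at most polynomial growth. Expectations refer to batches

$$
z_i=m_i+\sigma\xi_i,\qquad i\in[B], \tag{2}
$$

where the $m_i\in\mathbb R^d$ are arbitrary, $\sigma>0$, and the $\xi_i$ are independent standard Gaussian vectors. Set $M=\max_i|m_{i+1}-m_i|$.

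The case $m_i=0$, $\sigma=1$ describes the Gaussian latent codes of a generator. General $m_i$ describe arbitrary data with Gaussian augmentation, conditionally on the data.

### 2.2 Natural Cubic Splines

A natural cubic spline on $\Omega$ is a $C^2$ function that is cubic between consecutive knots and affine outside the extreme knots. Its values at the knots determine it uniquely [4].

Fix encoding points $\alpha_1<\dots<\alpha_B$ and decoding points $\beta_1<\dots<\beta_N$ in $\Omega$, with $B,N\ge8$. Put $\alpha_0=\beta_0=-1$ and $\alpha_{B+1}=\beta_{N+1}=1$. The decoding cell $I_j=[\beta_j,\beta_{j+1})$ has length $h_j$, and we set $h(t)=h_j$ on $I_j$. Define $H_i$ and $H(t)$ in the same way from the encoding points. Let

$$
\Gamma=I_0\cup I_N,\qquad \varepsilon(t)=h(t)/H(t),\qquad \bar\varepsilon=\sup_t\varepsilon(t).
$$

Fix $\kappa\ge1$. A mesh is *regular* if its cell lengths satisfy $h_j\le\kappa(1+|j-k|)h_k$ for all $j,k$. It is *quasi-uniform* if $h_j\le\kappa h_k$ for all $j,k$. The design is *admissible* if both meshes are regular, $\bar\varepsilon\le\kappa$, and

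$$
|\alpha_i-\beta_j|\ge h_j/\kappa\qquad(i\in[B],\ j\in[N]).
$$

The last condition quantifies the disjointness assumed in [1].

For example, take $\alpha_i=-1+(2i-1)/B$ and $\beta_j=-1+2j/(N+1)$, where $(N+1)/B=p/q\ge1$ with $p$ odd. Each $\alpha_i$ is at least $1/(2q)$ of a decoding step from each $\beta_j$. The images of these points under $t\mapsto\sin(\pi t/2)$ are the Chebyshev points of the first kind and the interior Chebyshev points of the second kind. For them,

$$
h(t)\asymp N^{-1}\sqrt{1-t^2}+N^{-2},\qquad H(t)\asymp B^{-1}\sqrt{1-t^2}+B^{-2}.
$$

Both designs are admissible with $\kappa$ depending only on $q$, and both have $\bar\varepsilon\asymp B/N$.

## 3 The Dual Reconstruction Smoothing Discrepancy

We recall the module in Section 3.1, define the smoothness functionals in Section 3.2, and state the results in Section 3.3.

### 3.1 Architecture

The module of [1] has three stages.

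1. **Encoding.** Form the natural spline $u(t)=\sum_i\ell_i(t)z_i$ with $u(\alpha_i)=z_i$. Here $\ell=(\ell_1,\dots,\ell_B)$ is the vector of cardinal splines.
2. **Computation.** Evaluate $g=f\circ u$ at $\beta_1,\dots,\beta_N$.
3. **Decoding.** Form $\widetilde f=Sg$, where $S$ denotes natural spline interpolation at the decoding points.

Write $e=g-\widetilde f$. As in [1], the discrepancy is $\|e\|_\Omega^2$.

### 3.2 Smoothness Functionals

For functions on $\Omega$, define

$$
\|v\|_*^2=\|v\|_\Omega^2+\sum_{j=1}^Nh_j|v(\beta_j)|^2,\qquad
|\psi|_\beta^2=\|h^4\psi^{(4)}\|_\Omega^2+\|h^2\psi''\|_\Gamma^2 .
$$

The second derivative appears only on the two end cells, where the decoder is affine. We measure smoothness along the curve by

$$
\mathcal K(g)=\inf_{\psi\in\mathcal H^4(\Omega)}\big\{\|g-\psi\|_*^2+|\psi|_\beta^2\big\}.
$$

The competitor $\psi$ must be smooth across the knots. Thus $\mathcal K$ also penalizes oscillating splines, which have zero discrepancy.

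We measure smoothness of the model near $u(t)$, at scale $\delta$, by

$$
K_r(\delta;t)=\inf_\varphi\ \mathbb E\Big[|f(u(t))-\varphi(u(t))|^2+\delta^{2r}|\nabla^r\varphi(u(t))|^2\Big].
$$

The infimum is over polynomials $\varphi$, and $\nabla^r\varphi$ is the full tensor of derivatives of order $r$.

### 3.3 Theoretical Guarantees

**Theorem 1.** *Let the design be admissible, let the batch follow (2), and put*

$$
\Lambda=1+\bar\varepsilon^{\,2}\,(d+M^2/\sigma^2).
$$

*There are $C_1,C_2>0$, depending only on $\kappa$, such that every Borel model of at most polynomial growth satisfies*

$$
\mathbb E\|f\circ u-\widetilde f\|_\Omega^2\ \ge\ \frac{C_1}{\Lambda}\,\mathbb E\,\mathcal K(f\circ u), \tag{3}
$$

$$
\|f\circ u-\widetilde f\|_\Omega^2\ \le\ C_2\,\mathcal K(f\circ u)\quad\text{for every batch}. \tag{4}
$$

*The dependence on $\Lambda$ is optimal. For every admissible design with quasi-uniform meshes, there are examples with arbitrarily large $\Lambda$ and $\mathbb E\|e\|_\Omega^2\asymp\Lambda^{-1}\mathbb E\,\mathcal K(g)>0$.*

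For standard Gaussian inputs, $\Lambda\le1+\kappa^2d$. The two bounds then match uniformly in $f$, $B$ and $N$, including the practical regime $N\asymp B$. For the designs of Section 2.2, $\Lambda\asymp1$ once $N\gtrsim B\sqrt d$. The proof also gives $\mathcal K(g)\lesssim\|h^2g''\|_\Omega^2$ for $g\in\mathcal H^2(\Omega)$, so (4) contains the upper bound of [1] on admissible designs.

The next theorem concerns $f$ itself and has no factor $\Lambda$.

**Theorem 2.** *In the setting of Theorem 1, there are intervals $A_i$, depending only on the design, such that $A_i$ lies in the decoding cell of $\alpha_i$, has length $\asymp h(\alpha_i)$, and*

$$
\mathbb E\|e\|_\Omega^2\ \gtrsim\ \int_\Omega K_4(\sigma\varepsilon(t);t)\,dt+\int_\Gamma K_2(\sigma\varepsilon(t);t)\,dt+\sum_{i=1}^B\int_{A_i}K_1(\sigma\varepsilon(t)^3;t)\,dt. \tag{5}
$$

*The constant depends only on $\kappa$.*

For compactly supported models, these three terms account for the whole discrepancy.

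**Corollary 1 (Spectral form).** *Let the design be admissible with both meshes quasi-uniform, and let the $z_i$ be independent standard Gaussian vectors. Let $f$ be bounded, Borel, and zero outside the ball $\{|x|\le R_0\}$. With $\widehat f$ its Fourier transform,*

$$
\mathbb E\|e\|_\Omega^2\asymp\int_{\mathbb R^d}\min\Big\{1,\ \frac{B^7}{N^7}|\omega|^2+\frac{B^4}{N^5}|\omega|^4+\frac{B^8}{N^8}|\omega|^8\Big\}\,|\widehat f(\omega)|^2\,d\omega, \tag{6}
$$

*where the constants depend only on $\kappa$, $d$ and $R_0$.*

Thus frequencies above $N/B$ are penalized in full. For a fixed smooth model, the leading term is a Jacobian penalty when $B\ll N\ll B^{3/2}$, and a Hessian penalty when $N\gg B^{3/2}$. The fourth-order term governs the approach to the cutoff frequency.

We now fix one arbitrary batch. Suppose $g$ is continuous on $[-1,1]$ and belongs to $\mathcal H^5$ on each component of $\Omega\setminus T$, where $T\subset\Omega$ is finite. This holds for $C^5$ models with $T=\{\alpha_i\}$. It also holds for ReLU networks, for which $g$ is piecewise cubic. For $\tau\in T$, let $b_\tau$ be a nearest decoding point, and set

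$$
D_\tau(t)=\sum_{k=1}^3[g^{(k)}]_\tau\frac{(t-\tau)^k}{k!},\qquad
\eta_\tau^2=\sum_{k=0}^2h(\tau)^{2k+1}|D_\tau^{(k)}(b_\tau)|^2,\qquad
\eta^2=|g|_\beta^2+\sum_{\tau\in T}\eta_\tau^2 .
$$

**Theorem 3.** *Let the decoding mesh be regular, with at least four decoding points strictly between any two points of $T\cup\{-1,1\}$. There are $C_3,C_4>0$, depending only on $\kappa$, such that*

$$
C_3\,\eta^2-\|h^5g^{(5)}\|_\Omega^2\ \le\ \|e\|_\Omega^2\ \le\ C_4\,\eta^2. \tag{7}
$$

**Corollary 2 (Asymptotic scaling).** *Fix $g$ as above, and use quasi-uniform or Chebyshev decoding points. Then $\|e\|_\Omega^2\asymp\eta^2$ for all sufficiently large $N$. In particular, with constants that may depend on $g$:*

1. *If $g'$ has a nonzero jump, then $\|e\|_\Omega^2\asymp N^{-3}$.*
2. *If $g\in C^2$, the points are quasi-uniform, and $g''(-1)$, $g''(1)$ are not both zero, then $\|e\|_\Omega^2\asymp N^{-5}$.*
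3. *If $g\in C^2$, the points are Chebyshev, and $g^{(4)}\not\equiv0$, then*
$$
\|e\|_\Omega^2\asymp N^{-8}+N^{-5}\sum_{\tau\in T}|\tau-b_\tau|^2\,|[g''']_\tau|^2=O(N^{-7}).
$$

In case 2, neither exponent in (1) is the true one. Case 3 quantifies the advantage of Chebyshev points, which [1] uses in its experiments. All proofs are in Appendix A.

## 4 Related Work

**Coded Computing.** The closest result is Theorem 1 of [1], whose module and discrepancy we study. That theorem allows arbitrary meshes, while ours require regular ones. Spline encoders and decoders come from coded computing, where [2, 3] bound the recovery error in the presence of stragglers.

**Spline Approximation.** Exponential decay in cubic spline interpolation goes back to Birkhoff and de Boor [5]. The loss of accuracy caused by natural end conditions is also classical [6, 7]. Our upper bounds build on these ideas. The form of Theorem 3, a sum of volume and jump terms with a higher-order remainder, is borrowed from residual error estimation for finite elements [8].

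**Inverse Theorems.** Gaier [9] and Richards [10] infer smoothness from spline errors on sequences of meshes, using the fact that different meshes have different knots. Wenzel [11] proves sharp inverse theorems for kernel approximation, also from sequences of point sets. Adding nodal values to a $K$-functional follows Kolomoitsev and Lomako [12]. Inequality (3) uses one fixed mesh, with the random batch taking over the role of the varying knots. We know of no earlier result of this form.

**Gaussian Analysis and Implicit Regularization.** We use standard Hermite calculus [13]. For $K$-functionals on Gaussian space, see [14]. Lemma 2 adapts an idea from the proof of the Darmois–Skitovich theorem [15], which removes unwanted terms one direction at a time. Derivative penalties associated with input noise [16] and mixup [17, 18] have been derived by Taylor expansion. Theorems 1 and 2 need no Taylor expansion of the model.

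## 5 Conclusion

The expected DReS discrepancy is equivalent to one smoothness functional, up to the explicit factor $\Lambda$. It also controls smoothness of the model in every input direction. On a single batch, its exact order is determined by the fourth derivative, the derivative jumps and the boundary curvature.

Theorems 1 and 2 use the Gaussian component in (2). We prove optimality of $\Lambda$ by letting $\sigma$ tend to zero, and make no separate optimality claim about $d$. As in [1], the results concern the integrated discrepancy. They do not analyze the task loss or the training dynamics.

## Appendix A. Proofs of Main Results

Inequalities (3)–(7) are additive over output coordinates, so we take $d'=1$. When proving (3) and (5), we also take $\sigma=1$, by replacing $f$ with $f(\sigma\,\cdot)$ and $m_i$ with $m_i/\sigma$. We use equivalence of norms on polynomials of bounded degree, after rescaling the interval, without further comment.

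In an admissible design, two adjacent decoding cells meet only $O(1)$ encoding cells, because $H\ge h/\kappa$. By regularity, $h$, $H$ and $\varepsilon$ therefore vary by bounded factors on their union.

### A.1 Auxiliary Lemmas

For a natural spline $s$ with the decoding knots, let $\Delta_j=(s(\beta_{j+1})-s(\beta_j))/h_j$. Continuity of $s''$ and the end conditions give the standard equations [4]

$$
\lambda_js'(\beta_{j-1})+2s'(\beta_j)+(1-\lambda_j)s'(\beta_{j+1})=3\lambda_j\Delta_{j-1}+3(1-\lambda_j)\Delta_j,\qquad j\in[N]. \tag{8}
$$

Here $\lambda_1=0$, $\lambda_N=1$, and $\lambda_j=h_j/(h_{j-1}+h_j)$ otherwise. The matrix $\mathsf A$ of this system is twice the identity plus a tridiagonal stochastic matrix. Its Neumann series gives

$$
|(\mathsf A^{-1})_{jk}|\le2^{-|j-k|}. \tag{9}
$$

The same statements hold for the encoding knots.

**Lemma 1 (Encoder geometry).** *Let the design be admissible.*

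*(a) For vectors $y_i$, the spline $Y=\sum_i\ell_iy_i$ satisfies $|Y(t)|\lesssim\max_i|y_i|$ and*
$$
|Y^{(q)}(t)|\lesssim H(t)^{-q}\max_i|y_{i+1}-y_i|,\qquad q=1,2,3.
$$
*In particular, $|\ell^{(q)}(t)|\lesssim H(t)^{-q}$ for $0\le q\le3$.*

*(b) Let $U$ be an interval within two adjacent decoding cells, and let $t_0\in U$. There are $a,b\in\mathbb R^B$ with $|a|\asymp1$ and $|b|\lesssim1$ such that, on $U$,*
$$
a\cdot\ell(t)=1,\qquad b\cdot\ell(t)=(t-t_0)/H(t_0).
$$
*Moreover, $|\ell(t)|\asymp1$.*

*(c) For each $i\in[B]$, there are a sign and a vector $w$ with $|w|\lesssim1$ such that $w\cdot\ell(t)=(\pm(t-\alpha_i))_+^3/H_i^3$ on $[\alpha_{i-1},\alpha_{i+1}]$.*

*Proof.* (a) Put $\mu=\max_i|y_{i+1}-y_i|$. By (8), (9) and regularity,
$$
|Y'(\alpha_i)|\lesssim\sum_k2^{-|i-k|}\mu/H_k\lesssim\mu/H_i .
$$
Each cubic piece is determined by its two endpoint values and slopes. Each affine piece is determined by one value and one slope. This gives the bounds on $Y$. Taking the $y_i$ to be the standard basis of $\mathbb R^B$ gives the bounds on $\ell$.

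(b) We use a truncation. Suppose a spline equals a cubic $Q$ to the right of $\alpha_k$, where $k+3\le B$. Write $Q=\sum_{r=0}^3c_r(t-\alpha_{k+r})^3$, and subtract $\sum_{r=0}^3c_r(t-\alpha_{k+r})_+^3$. The result is unchanged to the left of $\alpha_k$ and vanishes to the right of $\alpha_{k+3}$. The three gaps between these knots are comparable. Hence, if $Q=O(1)$ on $[\alpha_k,\alpha_{k+3}]$, so is the result.

Start from either of the two affine functions in (b). If at least four encoding points lie to the right of $U$, truncate at the first four. Do the same on the left. We obtain a natural spline whose knot values are $O(1)$, and only $O(1)$ of them are nonzero. These values form $a$ or $b$. Finally, $1=a\cdot\ell(t)\le|a||\ell(t)|$ gives both lower bounds.

(c) Since $B\ge8$, one side of $\alpha_i$ contains four encoding points. Start from the one-sided cubic supported on that side, and truncate it at the nearest four. ∎

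Let $\xi$ be the $B\times d$ matrix with rows $\xi_i$. Let $\Pi_k$ be the orthogonal projection onto its Hermite polynomials of total degree $k$. We write $\mathrm{He}_\nu$ for the orthonormal Hermite polynomials. We use the following standard identities [13]. In one variable,

$$
\partial\,\mathrm{He}_k=\sqrt k\,\mathrm{He}_{k-1},\qquad(x-\partial)\mathrm{He}_k=\sqrt{k+1}\,\mathrm{He}_{k+1}. \tag{10}
$$

For unit vectors $v,w\in\mathbb R^B$, the variable $\mathrm{He}_\nu(\xi^\top v)$ lies in the range of $\Pi_{|\nu|}$, where $|\nu|$ is the total degree, and

$$
\mathbb E\big[\mathrm{He}_\nu(\xi^\top v)\,\mathrm{He}_{\nu'}(\xi^\top w)\big]=\mathbf 1_{\nu=\nu'}\,(v\cdot w)^{|\nu|}. \tag{11}
$$

If $F$ is a polynomial of degree at most $n$ in $\xi$ and $|v|=1$, then

$$
\mathbb E\big[|\xi^\top v|^2F^2\big]\le(2d+4n)\,\mathbb EF^2. \tag{12}
$$

To see this, rotate so that $\xi^\top v$ consists of coordinates $x_1,\dots,x_d$. Writing $x_i=(x_i-\partial_i)+\partial_i$ and using (10) gives $\mathbb E[x_i^2F^2]\le2\mathbb EF^2+4\mathbb E(\partial_iF)^2$. Now sum over $i$ and use $\mathbb E|\nabla F|^2\le n\,\mathbb EF^2$.

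**Lemma 2 (Gaussian separation).** *Let $v_0,\dots,v_p$ and $w_1,\dots,w_r$ be unit vectors in $\mathbb R^B$, with $1\le r\le4$. Suppose that $|w_q\cdot v_0|\ge\theta>0$ for every $q$, and that each of $v_1,\dots,v_p$ is orthogonal to some $w_q$. For any functions $F_0,\dots,F_p$ that are square integrable under the standard Gaussian measure on $\mathbb R^d$,*

$$
\mathbb E\Big|\sum_{l=0}^pF_l(\xi^\top v_l)\Big|^2\gtrsim\sum_{k\ge r}\min\{1,k\theta^2\}^r\ \mathbb E\big|\Pi_kF_0(\xi^\top v_0)\big|^2,
$$

*with an absolute constant.*

*Proof.* Expand $F_l=\sum_\nu c_{l,\nu}\mathrm{He}_\nu$. By (11), the left side equals
$$
\sum_\nu\Big|\sum_lc_{l,\nu}\,v_l^{\otimes|\nu|}\Big|^2 .
$$
Fix $k=|\nu|\ge r$, and split $k=k_1+\dots+k_r$ into integers $k_q\ge k/(2r)$. Define
$$
\bar v_q=v_0-(w_q\cdot v_0)w_q,\qquad Z_q=v_0^{\otimes k_q}-\bar v_q^{\otimes k_q}.
$$
If $v\perp w_q$, then $v\cdot\bar v_q=v\cdot v_0$, so $Z_q\perp v^{\otimes k_q}$. Also,
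$$
Z_q\cdot v_0^{\otimes k_q}=|Z_q|^2=1-|\bar v_q|^{2k_q}\ge1-(1-\theta^2)^{k_q}\gtrsim\min\{1,k\theta^2\}.
$$
Thus $Z=Z_1\otimes\dots\otimes Z_r$ is orthogonal to $v_l^{\otimes k}$ for every $l\ge1$, and $Z\cdot v_0^{\otimes k}=|Z|^2$. By Cauchy–Schwarz,
$$
\Big|\sum_lc_{l,\nu}v_l^{\otimes k}\Big|^2\ge c_{0,\nu}^2|Z|^2\gtrsim c_{0,\nu}^2\min\{1,k\theta^2\}^r.
$$
Summing over $\nu$ proves the claim. ∎

The functions $F_l$ in Lemma 2 may be unrelated. This lets us handle the variation of the mean and variance of $u(t)$ along the curve. Put $W_k(t)=\mathbb E|\Pi_kg(t)|^2$.

**Lemma 3.** *Let the design be admissible. Let $r=4$ and let $I$ be a subinterval of a decoding cell of comparable length, or let $r=2$ and let $I$ be an end cell. Then*

$$
\int_I\sum_{k\ge r}\min\{1,k\varepsilon(t)^2\}^r\,W_k(t)\,dt\lesssim\mathbb E\|e\|_I^2. \tag{13}
$$

*There are also intervals $A_i$, with the location and length stated in Theorem 2, such that*

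$$
\sum_{i=1}^B\int_{A_i}\sum_{k\ge1}\min\{1,k\varepsilon(t)^6\}\,W_k(t)\,dt\lesssim\mathbb E\|e\|_\Omega^2. \tag{14}
$$

*Proof.* For each $t$, the variable $g(t)$ is a function of $\xi^\top v(t)$, where $v(t)=\ell(t)/|\ell(t)|$.

For $t\in I$, set $t_q=t\pm q|I|/8$ for $0\le q\le r$, with the sign pointing toward the midpoint of $I$. The decoder has degree less than $r$ on $I$, so

$$
\sum_{q=0}^r(-1)^q\binom rq g(t_q)=\sum_{q=0}^r(-1)^q\binom rq e(t_q). \tag{15}
$$

For $q\ge1$, apply Lemma 1(b) with base point $t_q$ and normalize the vector $b$. This gives a unit vector $w_q$ with $w_q\perp v(t_q)$ and $|w_q\cdot v(t)|\gtrsim\varepsilon(t)$. By Lemma 2, the second moment of (15) is at least a constant times the integrand in (13). The integral of this second moment over $t\in I$ is $\lesssim\mathbb E\|e\|_I^2$. This proves (13).

For (14), suppose the sign in Lemma 1(c) is positive, the other case being symmetric. Let $\delta=c_0h(\alpha_i)$. For small $c_0=c_0(\kappa)$, the interval $U_i=(\alpha_i-4\delta,\alpha_i+4\delta)$ lies in one decoding cell and in $(\alpha_{i-1},\alpha_{i+1})$. Put $A_i=(\alpha_i+\delta/2,\alpha_i+\delta)$.

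For $t\in A_i$, use the fourth difference (15) with $t_q=t-q\delta$. The points $t_1,\dots,t_4$ lie to the left of $\alpha_i$. Hence the normalized vector from Lemma 1(c) is orthogonal to all of $v(t_1),\dots,v(t_4)$. Its inner product with $v(t)$ is $\gtrsim\varepsilon(t)^3$. Lemma 2 with this single vector bounds the integral over $A_i$ by $O(\mathbb E\|e\|_{U_i}^2)$. The $U_i$ have bounded overlap, so (14) follows. ∎

**Lemma 4 (Removing knots).** *In an admissible design, let $T$ be the set of encoding points or the set of decoding points. If $G\in C^2[-1,1]$ belongs to $\mathcal H^4$ on each component of $\Omega\setminus T$, then*

$$
\mathcal K(g)\lesssim\|g-G\|_*^2+|G|_\beta^2+\sum_{\tau\in T}h(\tau)^7[G''']_\tau^2 .
$$

*Proof.* Take a smooth cutoff $\chi$ that equals one near zero and is supported in $[-c_0,c_0]$. Define
$$
\psi(t)=G(t)-\sum_{\tau\in T}[G''']_\tau\frac{(t-\tau)_+^3}{6}\,\chi\Big(\frac{t-\tau}{h(\tau)}\Big).
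$$
The jumps cancel, so $\psi\in\mathcal H^4(\Omega)$. For small $c_0=c_0(\kappa)$, the corrections have disjoint supports, on which $h\asymp h(\tau)$. The piecewise derivative of order $q\le4$ of each correction is $O(h(\tau)^{3-q}|[G''']_\tau|)$. Substituting $\psi$ in the definition of $\mathcal K$ proves the claim. ∎

### A.2 Proof of Theorem 1

**Part 1: The Lower Bound (3).** Write $s=Sg$. Then $|s|_\beta=0$ and $\|g-s\|_*=\|e\|_\Omega$. Lemma 4 gives

$$
\mathcal K(g)\lesssim\|e\|_\Omega^2+\sum_{j=1}^Nh_j^7[s''']_{\beta_j}^2. \tag{16}
$$

Fix $j$, and let $U=(\beta_j-\rho,\beta_j+\rho)$ with $\rho=c_0h_j$. For small $c_0=c_0(\kappa)$, these intervals are disjoint, lie in $\Omega$, and contain no encoding point. On $U$, use the variable $y=(t-\beta_j)/\rho\in(-1,1)$. Then
$$
s(y)=Q(y)+Jy_+^3,\qquad J=\rho^3[s''']_{\beta_j}/6,
$$
where $Q$ is a random cubic. By (16), it suffices to prove

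$$
\mathbb EJ^2\lesssim\Lambda\,\mathcal E^2,\qquad\text{where }\ \mathcal E^2=\mathbb E\int_{-1}^1e(y)^2\,dy. \tag{17}
$$

Write $\varepsilon=\varepsilon(\beta_j)$ and $n=\lceil4+\varepsilon^{-2}\rceil$, so that $n\varepsilon^2\asymp1$.

*Step 1: High Hermite degrees.* The coefficient of $y_+^3$ in $\Pi_{>n}s(y)$ is $\Pi_{>n}J$. Using $s=g-e$, and then (13) on each half of $U$, we obtain

$$
\mathbb E|\Pi_{>n}J|^2\lesssim\int_{-1}^1\mathbb E|\Pi_{>n}s(y)|^2dy\lesssim\mathcal E^2+\int_{-1}^1\sum_{k>n}W_k\,dy\lesssim\mathcal E^2. \tag{18}
$$

*Step 2: A transport identity.* Take $a$ from Lemma 1(b), and set
$$
x=\xi^\top a/|a|,\qquad\zeta=\xi-ax^\top/|a|.
$$
Then $x$ is standard Gaussian in $\mathbb R^d$ and independent of $\zeta$. Since $a\cdot\ell=1$ on $U$, we have $u=(x+w(y))/|a|$ there, where $w$ is a cubic depending only on $\zeta$. Write
$$
w'(y)=V_0+yV_1+y^2V_2,\qquad V_q=|a|\,\rho^{q+1}u^{(q+1)}(\beta_j)/q!\,.
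$$

In Steps 2–4 we fix $\zeta$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Gaussian inner product and norm in $x$. For a polynomial $F(x)$, define
$$
X_qF=(V_q\cdot x)F-V_q\cdot\nabla F.
$$
If $\gamma$ is the standard Gaussian density, a change of variables gives
$$
\langle g(y),F\rangle=\int f(x/|a|)\,(F\gamma)(x-w(y))\,dx .
$$
Polynomial growth of $f$ allows differentiation under the integral. No derivative falls on $f$, and we obtain

$$
\frac{d}{dy}\langle g(y),F\rangle=\sum_{q=0}^2y^q\langle g(y),X_qF\rangle. \tag{19}
$$

*Step 3: Isolating the jump.* Consider the residual of the decoder in (19),
$$
R(y)=\frac d{dy}\langle s(y),F\rangle-\sum_{q=0}^2y^q\langle s(y),X_qF\rangle .
$$
Since $s=g-e$, identity (19) gives, for every $\phi\in C_c^\infty(-1,1)$,
$$
\int R\phi\,dy=\int\Big\langle e(y),\ \phi'(y)F+\phi(y)\sum_{q=0}^2y^qX_qF\Big\rangle dy .
$$
On each side of zero, $R$ is a polynomial of degree at most five. Such functions form a fixed finite-dimensional space. Each of their coefficients is therefore given by integration against a fixed test function $\phi$.

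The right polynomial piece of $R$ minus the left piece is
$$
3y^2\langle J,F\rangle-\sum_{q=0}^2y^{3+q}\langle J,X_qF\rangle .
$$
Put $\mathcal E_\zeta^2=\int_{-1}^1\|e(y)\|^2dy$. Reading off the coefficients of $y^2$ and $y^3$ gives

$$
|\langle J,F\rangle|+|\langle J,X_0F\rangle|\lesssim\mathcal E_\zeta\Big(\|F\|+\sum_{q=0}^2\|X_qF\|\Big). \tag{20}
$$

*Step 4: Splitting the test polynomial.* Let $F$ have degree at most $n$. By (10), applied in the direction of $V_q$,

$$
\|X_qF\|\le|V_q|\sqrt{n+1}\,\|F\|. \tag{21}
$$

This suffices for $q=1,2$. For $q=0$ we use both terms on the left of (20). Rotate $x$ so that $V_0=(\lambda,0,\dots,0)$ with $\lambda\ge0$. Expand $F=\sum_k\mathrm{He}_k(x_1)G_k(x_2,\dots,x_d)$, and set
$$
F_1=\sum_{k\lambda^2\le1}\mathrm{He}_k(x_1)G_k,\qquad F_2=\sum_{k\lambda^2>1}\frac{\mathrm{He}_{k-1}(x_1)G_k}{\lambda\sqrt k}.
$$
Both have degree at most $n$. By (10), $F=F_1+X_0F_2$, and
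$$
\|F_1\|,\ \|F_2\|,\ \|X_0F_2\|\le\|F\|,\qquad\|X_0F_1\|\le(1+\lambda)\|F\|.
$$
Apply (20) to $F_1$ and to $F_2$, and use (21) for $q=1,2$. This yields

$$
|\langle J,F\rangle|\lesssim\mathcal E_\zeta\,L\,\|F\|,\qquad L=1+|V_0|+\sqrt n\,(|V_1|+|V_2|). \tag{22}
$$

*Step 5: Low Hermite degrees.* Take $F=\Pi_{\le n}J$. For each $\zeta$, this is a polynomial of degree at most $n$ in $x$. Integrating (22) over $\zeta$ and using Cauchy–Schwarz gives

$$
\mathbb EF^2=\mathbb E[JF]\lesssim\mathcal E\,\big(\mathbb E[L^2F^2]\big)^{1/2}. \tag{23}
$$

By Lemma 1(a), $V_q$ is the sum of a deterministic vector of norm $O(\varepsilon^{q+1}M)$ and a vector $\xi^\top v$ with $v$ deterministic and $|v|\lesssim\varepsilon^{q+1}$. Hence (12) gives
$$
\mathbb E[|V_q|^2F^2]\lesssim\varepsilon^{2q+2}(M^2+d+n)\,\mathbb EF^2\lesssim\varepsilon^{2q}\Lambda\,\mathbb EF^2 .
$$
Since $n\varepsilon^2\lesssim1$ and $\varepsilon\lesssim1$, it follows that $\mathbb E[L^2F^2]\lesssim\Lambda\,\mathbb EF^2$. Now (23) gives $\mathbb EF^2\lesssim\Lambda\mathcal E^2$. Together with (18), this proves (17), and hence (3).

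**Part 2: The Upper Bound (4).** Let $P_j=[\beta_{j-1},\beta_{j+1}]$ for $j\in[N]$. Define the local approximation error by
$$
E_j(v)^2=\min_s\Big\{\|v-s\|_{P_j}^2+\sum_{k\in[N],\,|k-j|\le1}h_k\,|v(\beta_k)-s(\beta_k)|^2\Big\},
$$
where $s$ ranges over natural splines with the decoding knots.

**Lemma 5 (Localization).** *On a regular mesh, $\|v-Sv\|_\Omega^2\lesssim\sum_jE_j(v)^2$ for every pointwise defined, square-integrable $v$.*

*Proof.* Let $s_j$ attain $E_j=E_j(v)$, and put $E_0=E_{N+1}=0$. On $I_j$, the cubic $s_j-s_{j+1}$ has $L^2$ norm at most $E_j+E_{j+1}$. Its derivative on the closed cell is therefore $O(h_j^{-3/2}(E_j+E_{j+1}))$.

Set $p_j=(Sv-s_j)'(\beta_j)$. The values of $Sv-s_j$ at the decoding points in $P_j$ are $O(h_j^{-1/2}E_j)$. Apply row $j$ of (8) to this spline, and use the preceding estimate to replace its neighboring slopes by $p_{j\pm1}$. We get
$$
|(\mathsf Ap)_j|\lesssim h_j^{-3/2}(E_{j-1}+E_j+E_{j+1}).
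$$
By (9) and regularity,
$$
h_j^{3/2}|p_j|\lesssim\widetilde E_j:=\sum_k(1+|j-k|)^{3/2}\,2^{-|j-k|}E_k .
$$
The endpoint values and slopes now give $\|Sv-s_j\|_{I_j}\lesssim\widetilde E_j$ for $1\le j<N$. On $I_0$ and $I_N$, the functions $Sv-s_1$ and $Sv-s_N$ are affine. Their norms there are $O(\widetilde E_1)$ and $O(\widetilde E_N)$, respectively. Adding the local errors $v-s_j$ and using Young's convolution inequality gives
$$
\|v-Sv\|_\Omega^2\lesssim\sum_j\widetilde E_j^2\lesssim\sum_jE_j^2.\qquad∎
$$

The second derivative of a natural spline can take arbitrary values at $\beta_2,\dots,\beta_{N-1}$. Thus, for $3\le j\le N-2$, every $C^2$ piecewise cubic on $P_j$ with knot $\beta_j$ extends to a natural spline. For $\psi\in\mathcal H^4(P_j)$, the cubic Taylor polynomial gives

$$
E_j(\psi)\lesssim h_j^4\|\psi^{(4)}\|_{P_j}\qquad(3\le j\le N-2). \tag{24}
$$

For $j=1,2$ and $\psi\in\mathcal H^4(-1,\beta_3)$, the affine Taylor polynomial gives

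$$
E_j(\psi)\lesssim h_0^2\|\psi''\|_{(-1,\beta_3)}\lesssim h_0^2\|\psi''\|_{I_0}+h_0^4\|\psi^{(4)}\|_{(-1,\beta_3)}. \tag{25}
$$

The last step compares $\psi''$ with its own affine Taylor polynomial. The right end is symmetric. Hence, for every $\psi\in\mathcal H^4(\Omega)$,
$$
\sum_jE_j(g)^2\lesssim\|g-\psi\|_*^2+|\psi|_\beta^2 .
$$
Lemma 5 now proves (4).

We also verify the comparison stated after Theorem 1. Let $g\in\mathcal H^2(\Omega)$, and let $Q_j$ be an affine Taylor polynomial of $g$ on $P_j$. Then $E_j(g)\lesssim h_j^2\|g''\|_{P_j}$, and
$$
h_j^{7/2}|[s''']_{\beta_j}|\lesssim\|s-Q_j\|_{P_j}\lesssim\|e\|_{P_j}+h_j^2\|g''\|_{P_j}.
$$
Lemma 5 and (16) give $\mathcal K(g)\lesssim\|h^2g''\|_\Omega^2$.

**Part 3: Optimality.** Let $d=1$ and $m_i=\alpha_i$, so that $u(t)=t+\sigma\,\xi^\top\ell(t)$. Let $f$ be the natural spline with $f(\beta_j)=(-1)^j$, extended affinely to $\mathbb R$. By (8) and (9), it is $O(N)$-Lipschitz. Since $Sf=f$ on $\Omega$, Lemma 5 applied to $g-f$ gives
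$$
\mathbb E\|e\|_\Omega^2\lesssim\mathbb E\|g-f\|_*^2\lesssim N^2\sigma^2 .
$$
The fourth divided difference of $f$ at five consecutive decoding points has magnitude $\asymp N^4$. For $\psi\in\mathcal H^4(\Omega)$, the same divided difference is $O(N^{1/2}\|\psi^{(4)}\|_{(\beta_j,\beta_{j+4})})$, by Taylor's theorem. Therefore
$$
1\lesssim\sum_{k=j}^{j+4}|f(\beta_k)-\psi(\beta_k)|^2+N^{-7}\|\psi^{(4)}\|_{(\beta_j,\beta_{j+4})}^2 .
$$
Averaging over $j$ gives $\mathcal K(f|_\Omega)\gtrsim1$. Also, $\mathcal K(f|_\Omega)\le2\mathcal K(g)+2\|g-f\|_*^2$. So $\mathbb E\,\mathcal K(g)\gtrsim1$ whenever $N\sigma$ is sufficiently small.

Here $M\asymp1/B$ and $\bar\varepsilon\asymp B/N$, so $\Lambda\asymp(N\sigma)^{-2}$. Thus $\mathbb E\|e\|_\Omega^2\lesssim\Lambda^{-1}\mathbb E\,\mathcal K(g)$, which matches (3). ∎

### A.3 Proof of Theorem 2

The covariance of $u(t)$ is $|\ell(t)|^2$ times the identity. For a polynomial $\varphi$, (10) gives
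$$
\mathbb E|\nabla^r\varphi(u(t))|^2=|\ell(t)|^{-2r}\sum_kk(k-1)\cdots(k-r+1)\ \mathbb E|\Pi_k\varphi(u(t))|^2 .
$$
Put $\mu_k=(\delta/|\ell(t)|)^{2r}k(k-1)\cdots(k-r+1)$. Minimizing over each Hermite coefficient, and using $|\ell(t)|\asymp1$, we get
$$
K_r(\delta;t)=\sum_{k\ge r}\frac{\mu_k}{1+\mu_k}W_k(t)\asymp\sum_{k\ge r}\min\{1,k\delta^2\}^r\,W_k(t).
$$
Sum (13) with $r=4$ over all decoding cells and with $r=2$ over the two end cells. Adding (14) proves (5). ∎

### A.4 Proof of Corollary 1

In this proof, constants may also depend on $d$ and $R_0$. Write $\varepsilon_0=B/N$, so that $\varepsilon(t)\asymp\varepsilon_0\lesssim1$. Uniformly in $t$, the density of $u(t)$ is at most $Ce^{-c|x|^2}$. It is bounded below on $O=\{|x|<R_0+1\}$.

**Part 1: The Lower Bound.** Let $\chi\in C_c^\infty(O)$ equal one on $\{|x|\le R_0\}$, and put $O'=O\cap\{|x|>R_0\}$. For a polynomial $\varphi$, the Poincaré inequality modulo polynomials of degree less than $r$ gives
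$$
\|\nabla^r(\chi\varphi)\|_{\mathbb R^d}\lesssim\|\varphi\|_{\mathcal H^r(O)}\lesssim\|\nabla^r\varphi\|_O+\|\varphi\|_{O'}.
$$
We have $f=0$ on $O'$ and $f-\chi\varphi=\chi(f-\varphi)$. Hence, for $\delta\lesssim1$, Plancherel's theorem gives
$$
\int\min\{1,\delta|\omega|\}^{2r}|\widehat f|^2\,d\omega\lesssim\inf_\varphi\Big\{\|f-\chi\varphi\|_{\mathbb R^d}^2+\delta^{2r}\|\nabla^r(\chi\varphi)\|_{\mathbb R^d}^2\Big\}\lesssim K_r(\delta;t).
$$
Insert this in (5), using $|\Gamma|\asymp1/N$ and $\sum_i|A_i|\asymp\varepsilon_0$. The resulting multiplier is
$$
\min\{1,\varepsilon_0|\omega|\}^8+N^{-1}\min\{1,\varepsilon_0|\omega|\}^4+\varepsilon_0\min\{1,\varepsilon_0^3|\omega|\}^2 .
$$
It is comparable to the multiplier in (6) both for $|\omega|\le1/\varepsilon_0$ and for $|\omega|>1/\varepsilon_0$.

**Part 2: The Upper Bound.** Define $\widehat\varphi=\widehat f\,\mathbf 1_{\{|\omega|\le1/\varepsilon_0\}}$, and set $G=\varphi\circ u$ and $n_r=\|\nabla^r\varphi\|_{\mathbb R^d}^2$. The density bound gives
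$$
\mathbb E\|g-G\|_*^2\lesssim\|f-\varphi\|_{\mathbb R^d}^2 .
$$
By Lemma 1(a), the vectors $B^{-q}u^{(q)}(t\pm)$, $q\le3$, are centered and jointly Gaussian with $u(t)$, and have bounded covariance. Their conditional moments given $u(t)=x$ grow at most polynomially in $x$. The density of $u(t)$ absorbs this growth. The chain rule therefore gives
$$
\mathbb E|G^{(4)}(t)|^2\lesssim B^8\sum_{r=1}^4n_r,\qquad\mathbb E[G''']_{\alpha_i}^2\lesssim B^6n_1,\qquad\mathbb E|G''(t)|^2\lesssim B^4(n_1+n_2).
$$

In the last bound, $n_1$ is absent wherever $u''=0$. This covers $\Gamma$ unless $\alpha_1<\beta_1$ or $\alpha_B>\beta_N$. In those cases $\varepsilon_0\asymp1$, so $N^{-1}\varepsilon_0^4n_1\lesssim\varepsilon_0^7n_1$. Also, $n_2+n_3\lesssim n_1+n_4$. By (4) and Lemma 4,
$$
\mathbb E\|e\|_\Omega^2\lesssim\|f-\varphi\|_{\mathbb R^d}^2+\varepsilon_0^7n_1+N^{-1}\varepsilon_0^4n_2+\varepsilon_0^8n_4 .
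$$
The sum inside the minimum in (6) is $O(1)$ for $|\omega|\le1/\varepsilon_0$, and is at least one otherwise. Plancherel's theorem completes the proof. ∎

### A.5 Proof of Theorem 3

**Part 1: The Lower Bound.** Write $s=Sg$. Let $I=I_j$ be a cell whose interior misses $T$, and let $Q$ be a Taylor polynomial of $g$ of degree four on $I$. Since $s$ is cubic there,
$$
h_j^4\|Q^{(4)}\|_I\lesssim\|Q-s\|_I\lesssim\|e\|_I+h_j^5\|g^{(5)}\|_I .
$$
By Taylor's theorem, the same bound holds for $h_j^4\|g^{(4)}\|_I$. On an end cell $s$ is affine, so it also holds for $h_j^2\|g''\|_I$.

If a cell is split by a point of $T$, each part adjoins an unsplit cell $I$. On the union of that part and $I$, the function $g$ belongs to $\mathcal H^5$. The same argument applies, with the Taylor remainder taken over the union. Summing gives

$$
|g|_\beta^2\lesssim\|e\|_\Omega^2+\|h^5g^{(5)}\|_\Omega^2. \tag{26}
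$$

Now fix $\tau\in T$, with $b_\tau=\beta_j$. Let $Q_\pm$ be the one-sided cubic Taylor polynomials of $g$ at $\tau$. Let $s_\pm$ be the polynomial pieces of $s$ on the two sides of $\beta_j$. The left half of $I_{j-1}$ lies to the left of both $\tau$ and $\beta_j$. The right half of $I_j$ lies to the right of both. Comparing the polynomials on these halves gives
$$
\|Q_\pm-s_\pm\|_{P_j}\lesssim\|e\|_{P_j}+h_j^4\|g^{(4)}\|_{P_j}.
$$
We have $Q_+-Q_-=D_\tau$, while $s_+-s_-$ is a multiple of $(t-b_\tau)^3$. Therefore
$$
\eta_\tau\lesssim\|D_\tau-(s_+-s_-)\|_{P_j}\lesssim\|e\|_{P_j}+h_j^4\|g^{(4)}\|_{P_j}.
$$
Squaring, summing over $\tau$ and using (26) proves the lower bound in (7).

**Part 2: The Upper Bound.** The intervals $(-1,\beta_3)$ and $(\beta_{N-2},1)$ miss $T$. So (24) and (25) apply to $g$ on every patch $P_j$ whose interior misses $T$.

Any other patch contains exactly one $\tau\in T$ and has $3\le j\le N-2$. Put $b=b_\tau$ and $c=[g''']_\tau/6$. On this patch, approximate $g$ by the spline $Q_-+c(t-b)_+^3$.

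The polynomial $q=D_\tau-c(t-b)^3$ is the quadratic Taylor polynomial of $D_\tau$ at $b$. Thus $|q|\lesssim h_j^{-1/2}\eta_\tau$ on $P_j$. Up to the one-sided Taylor remainders, the approximation error is
$$
\mathbf 1_{t>\tau}\,q(t)+c(t-b)^3(\mathbf 1_{t>\tau}-\mathbf 1_{t>b}).
$$
The second term has magnitude at most $|c||\tau-b|^3$. This equals $|q(\tau)|$, because $D_\tau(\tau)=0$. Hence
$$
E_j(g)\lesssim\eta_\tau+h_j^4\|g^{(4)}\|_{P_j}.
$$
Lemma 5 completes the proof. ∎

### A.6 Proof of Corollary 2

The spacing hypothesis of Theorem 3 holds for large $N$. For both kinds of mesh, $h\lesssim1/N$ on $\Omega$, and $h\asymp1/N$ on each fixed compact subinterval.

If $g^{(4)}\equiv0$, the remainder in (7) vanishes. Otherwise, with constants depending on $g$,
$$
\eta^2\ge\|h^4g^{(4)}\|_\Omega^2\gtrsim N^{-8},\qquad\|h^5g^{(5)}\|_\Omega^2=O(N^{-10}).
$$
In either case the remainder is eventually at most $C_3\eta^2/2$. Thus $\|e\|_\Omega^2\asymp\eta^2$.

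We always have $\eta^2=O(N^{-3})$. Since $D_\tau'(b_\tau)\to[g']_\tau$, a nonzero jump of $g'$ gives $\eta_\tau^2\gtrsim N^{-3}$. This proves case 1.

If $g\in C^2$, then
$$
\eta_\tau^2\asymp h(\tau)^5|\tau-b_\tau|^2|[g''']_\tau|^2=O(N^{-7}).
$$
In case 2, the boundary term satisfies $\|h^2g''\|_\Gamma^2\asymp N^{-5}$ and dominates. In case 3, the end cells have length $\asymp N^{-2}$, so the boundary term is $O(N^{-10})$. The volume term is $\asymp N^{-8}$, which gives the stated formula. ∎
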